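# SMOOTHING BEYOND THE 1/ε RATE WITH GRADIENTS ALONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard smoothing scheme for nonsmooth convex minimization uses $O(\varepsilon^{-1})$ gradients of a smooth approximation. We show that in a Euclidean space $\tilde O(\varepsilon^{-2/3})$ of the same gradients suffice, with no other access to the smoothed term, provided that term is *trace smoothable*. This class contains the convex $C^2$ functions with Lipschitz gradient. It is closed under nonnegative combinations, affine substitutions, and finite maxima of members whose approximations have bounded gradients. The exponent $2/3$ is optimal for deterministic methods. The result follows from a theorem on smooth minimization. Under two conditions on the variation of the Hessian, a deterministic quasi-Newton method has a global, dimension-free complexity bound of conjugate gradient type, expressed through the spectrum at the solution. For logistic regression and log-partition functions with bounded features, over a ball, this gives $\tilde O(\varepsilon^{-1/3})$ gradients in place of $O(\varepsilon^{-1/2})$. All bounds count gradient evaluations and do not charge for auxiliary computations.

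**Key words.** nonsmooth convex minimization, smoothing, oracle complexity, quasi-Newton methods, log-sum-exp, nonpositive curvature

**AMS subject classifications.** 90C25, 90C53, 90C60

## 1. Introduction.

Smoothing divides the solution of a nonsmooth convex problem into two tasks: constructing a smooth approximation and minimizing it. Nesterov [23] showed that this division yields an $O(1/\varepsilon)$ method for functions with a max representation. Beck and Teboulle [3] made the two tasks independent. Suppose that $g$ has approximations $g_\mu$ with error $\beta\mu$ and with $(K+\alpha/\mu)$-Lipschitz gradients. Then an accelerated method, started within distance $R$ of a solution, reaches accuracy $\varepsilon$ with $O(\sqrt{\Theta})$ gradients of $g_\mu$, where

$$\Theta=\frac{\alpha\beta R^2}{\varepsilon^2}+\frac{KR^2}{\varepsilon}.\tag{1.1}$$

The method need not know how $g$ was assembled. This matters when $g$ is the value of a dynamic program or a maximum over exponentially many combinatorial objects. In such cases $\nabla g_\mu$ can be cheap even though the pieces of $g$ cannot be listed.

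The rate $1/\varepsilon$ has recently been beaten for matrix games. Karmarkar, O'Carroll, and Sidford [14, 15] minimize $\max_i(Wx)_i$ over a ball or a simplex with $\tilde O(\varepsilon^{-2/3})$ products by $W$ and $W^*$. Kornowski and Shamir [17] proved a matching lower bound. These algorithms give up the independence of the two tasks: they read the whole vector $Wx$ and build a model of $W$ with one row for each piece. The randomized methods of [7, 8] also access individual pieces.

We show that the faster rate does not require such access. It can be obtained from properties of the smoothed function that obey a calculus like that of [3]. For the resulting class of *trace smoothable* functions, which has one further parameter $\gamma$, the count $\sqrt\Theta$ is replaced by

$$\tilde O\Big(1+(1+\gamma^2\beta)^{1/3}\,\Theta^{1/3}+\sqrt{KR^2/\varepsilon}\Big)$$

gradients of $g_\mu$ (Theorem 3.2). The norm is Euclidean. As in [3], a second nonsmooth term may be left unsmoothed.

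The main step is a result on smooth problems (Theorem 3.1). On a convex quadratic, conjugate gradients need about $n$ iterations, plus a charge for the eigenvalues of the Hessian that exceed $n^2\varepsilon/R^2$; see [1]. We prove a global bound of this kind for nonquadratic functions that are *regular* with a constant $\rho$, in the sense of Definition 2.1. When the parameter $K$ of that definition is zero, the nonlinearity only adds a term $\tilde O((\rho R)^{2/3})$. In particular, if the Hessian at the solution has trace at most $\Lambda$, then

$$\tilde O\big(1+(\rho R)^{2/3}+(\Lambda R^2/\varepsilon)^{1/3}\big)\tag{1.2}$$

gradients suffice.

The quantity $\tilde O((\rho R)^{2/3})$ is familiar as the number of *Newton systems* solved by accelerated second order methods on quasi-self-concordant functions [6, 9]. Thus (1.2) is the sum, rather than the product, of the number of Newton steps and the cost of minimizing one quadratic. Earlier nonquadratic results that exploit the spectrum include the subspace methods of [19], for Lipschitz Hessians, and the spectral preconditioning of [10]. The accelerated quasi-Newton method of [13] improves on $1/k^2$ once $k$ exceeds the dimension, up to logarithms. We know of no earlier bound of the form (1.2) for these nonquadratic problems that uses gradients alone.

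Several ingredients are borrowed.

- The outer iteration is an accelerated proximal scheme [21], with a damping step in the style of [5] and a trust region as in [6].
- Arranging that each query either makes progress or improves a model is the approach of [13, 14].
- Regularizing toward several earlier points, to control how the subproblems change, is the idea of the prox multi-point method in [15].

The new difficulty is that gradients reveal only products with a *moving* Hessian, which must be learned to multiplicative accuracy. We fit a whole path of Hessians at once, by minimizing a multiscale energy in the cone of positive definite matrices. The nonpositive curvature of this cone then bounds the number of failed predictions.

Section 2 introduces the function class and its calculus. Section 3 states the complexity theorems. Section 4 constructs and analyzes the method and gives examples. Section 5 contains lower bounds.

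### 1.1. Notation.

The spaces $\mathbb E,\mathbb V$ are finite-dimensional and Euclidean. For a linear map, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm Fr}$ is the Frobenius norm. We write $\preceq$ for the semidefinite order and put $\|u\|_B^2=\langle u,Bu\rangle$. The Bregman distance of a differentiable convex function $F$ is

$$D_F(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle .$$

The letters $C,c$ denote positive absolute constants. The notation $\tilde O$ hides powers of logarithms of the displayed parameters and of the smoothness constant. It hides no dependence on the dimension.

## 2. Trace smoothable convex functions.

Throughout this section $X\subseteq\mathbb E$ is convex. We first describe the smooth functions that our method can minimize.

**DEFINITION 2.1 (regular functions).** *Let $\rho,K\ge0$. A convex $C^2$ function $F:\mathbb E\to\mathbb R$ is $(\rho,K)$-regular over $X$ if there are linear maps $S(x):\mathbb E\to\mathbb V$, $x\in X$, such that $Q(x)=S(x)^*S(x)$ satisfies, for all $x,y\in X$,*

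$$Q(x)\preceq\nabla^2F(x)\preceq Q(x)+KI,\tag{2.1}$$

$$Q(x)+KI\preceq e^{\rho\|x-y\|}\,(Q(y)+KI),\tag{2.2}$$

$$\|S(x)-S(y)\|_{\rm Fr}^2\le\rho^2D_F(x,y).\tag{2.3}$$

Condition (2.1) sets aside a part of the Hessian, of size $K$, about which nothing more is assumed. If $K=0$, then $Q=\nabla^2F$. Condition (2.2) is the Hessian stability associated with quasi-self-concordance [2, 6]. Condition (2.3) measures variation in the Frobenius norm, as strong self-concordance does [18]. Convex quadratics are $(0,0)$-regular.

**DEFINITION 2.2 (trace smoothable functions).** *Let $\alpha,\beta,\gamma,K\ge0$, and put $L_\mu=K+\alpha/\mu$. A convex function $g:X\to\mathbb R$ is $(\alpha,\beta,\gamma,K)$-trace smoothable over $X$ if for each $\mu>0$ there is a convex $C^2$ function $g_\mu:\mathbb E\to\mathbb R$ with the following properties.*

(i) *$g\le g_\mu\le g+\beta\mu$ on $X$.*

(ii) *$\|\nabla g_\mu(x)-\nabla g_\mu(y)\|^2\le2L_\mu D_{g_\mu}(x,y)$ for all $x,y\in X$.*

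(iii) *$g_\mu$ is $(\gamma\sqrt{L_\mu/\mu},K)$-regular over $X$, with $\operatorname{tr}Q(x)\le\alpha/\mu$ on $X$.*

*Remark* 2.1. Adding (ii) to the same inequality with $x,y$ exchanged shows that $\nabla g_\mu$ is $L_\mu$-Lipschitz on $X$. Hence the definition strengthens $(\alpha,\beta,K)$-smoothability in the sense of [3]. Any parameter in either definition may be increased.

A convex $C^2$ function $g$ with $\nabla^2g\preceq KI$ on $\mathbb E$ has parameters $(0,0,0,K)$: take $g_\mu=g$ and $S=0$. The next three rules generate further examples.

**LEMMA 2.1 (nonnegative combinations).** *Let $g_i$ have parameters $(\alpha_i,\beta_i,\gamma_i,K_i)$ over $X$, and let $c_i\ge0$. Then the finite sum $\sum_ic_ig_i$, approximated by $\sum_ic_ig_{i,\mu}$, has parameters*

$$\alpha=\max\Big\{\sum_ic_i\alpha_i,\ \max_i\alpha_i\Big\},\quad\beta=\sum_ic_i\beta_i,\quad\gamma=\max_i\gamma_i,\quad K=\max\Big\{\sum_ic_iK_i,\ \max_iK_i\Big\}.$$

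*In particular, convex combinations preserve common parameters.*

*Proof.* Let $S$ stack the maps $\sqrt{c_i}\,S_i$. Each $g_{i,\mu}$ has regularity constant at most $\gamma\sqrt{L_\mu/\mu}$. Thus (i), the trace bound, and (2.1)–(2.3) follow by summation. Property (ii) follows from the triangle and Cauchy–Schwarz inequalities. □

**LEMMA 2.2 (affine substitutions).** *If $g$ has parameters $(\alpha,\beta,\gamma,K)$ over $X$ and $W$ is linear, then $x\mapsto g(Wx+b)$ has parameters $(\alpha\|W\|^2,\beta,\gamma,K\|W\|^2)$ over $\{x:Wx+b\in X\}$.*

*Proof.* Use $g_\mu(Wx+b)$ and $S(Wx+b)W$. To obtain (2.2), multiply the given inequality by $W^*$ and $W$, and add $K(\|W\|^2I-W^*W)\succeq0$. The other conditions follow from the chain rule and $\|SW\|_{\rm Fr}\le\|S\|_{\rm Fr}\|W\|$. □

**PROPOSITION 2.1 (maxima).** *Let $g_1,\dots,g_m$ have common parameters $(\alpha,\beta,\gamma,K)$ over $X$, and suppose that $\|\nabla g_{i,\mu}\|\le M$ on $X$ for all $i,\mu$. Then $g=\max_ig_i$, approximated by*

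$$g_\mu=\mu\log\sum_{i=1}^me^{g_{i,\mu}/\mu},$$

*has parameters $(\alpha+M^2,\ \beta+\log m,\ \gamma+3,\ K)$. Moreover, $\|\nabla g_\mu\|\le M$ on $X$.*

*Proof.* See Appendix A. □

The parameters therefore grow only linearly when maxima and averages are nested.

## 3. Complexity of smoothing with a gradient oracle.

We begin with the composite problem

$$(C)\qquad\Phi^*=\min_{x\in\mathbb E}\{\Phi(x)\equiv F(x)+h(x)\},$$

under the following assumptions:

- $h$ is a known closed proper convex function;
- $F$ is $(\rho,K)$-regular over $\operatorname{dom}h$, and $\nabla^2F\preceq LI$ there, with $L>0$;
- a point $x^{\rm in}\in\operatorname{dom}h$ is given, and some minimizer $x^*$ satisfies $\|x^{\rm in}-x^*\|\le R$, with $R>0$.

The method knows $\rho,K,L,R$ and can evaluate $\nabla F$ on $\operatorname{dom}h$. It has no access to $S$ or $Q$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $Q(x^*)$, and define

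$$\mathcal N(\lambda)=\sum_i\log^2(1+\sigma_i/\lambda).$$

This is a soft count of the eigenvalues above $\lambda$.

**THEOREM 3.1.** *Under these assumptions, let $\varepsilon>0$ and*

$$n\ge\max\Big\{1,\ 7(\rho R)^{2/3},\ 3\sqrt{KR^2/\varepsilon}\Big\}.\tag{3.1}$$

*The deterministic method of section 4.3 returns a point $v$ with $\Phi(v)-\Phi^*\le\varepsilon$ after at most*

$$C\,\Big(n+\mathcal N\big(n^2\varepsilon/R^2\big)\Big)\,\log^5\big(2+n+LR^2/\varepsilon\big)\tag{3.2}$$

*evaluations of $\nabla F$.*

The proof is given in section 4. We first draw its consequences.

**COROLLARY 3.1.** *Under the same assumptions, let $n_0$ be the right-hand side of* (3.1).

(a) *If $\operatorname{tr}Q(x^*)\le\Lambda$, then $\tilde O(n_0+(\Lambda R^2/\varepsilon)^{1/3})$ gradients suffice.*

(b) *If $\sigma_i\le\Lambda i^{-r}$ for all $i$, where $r>1/2$, then $\tilde O(n_0+(\Lambda R^2/\varepsilon)^{1/(2+r)})$ gradients suffice, with a constant depending on $r$.*

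*Proof.* In case (a), the inequality $\log^2(1+t)\le t$ gives $\mathcal N(\lambda)\le\Lambda/\lambda$. In case (b), comparison with an integral gives

$$\mathcal N(\lambda)\le(\Lambda/\lambda)^{1/r}\int_0^\infty\log^2(1+t^{-r})\,dt,$$

and the integral is finite. In each case take $n$ to be the expression inside $\tilde O$. Then $\mathcal N(n^2\varepsilon/R^2)=O(n)$. □

*Remark* 3.1. The spectrum need not be known. Start with $n=n_0$. Whenever the number of evaluations exceeds (3.2) with $\mathcal N$ replaced by $n$, double $n$ and start again. This ends no later than the first trial with $\mathcal N(n^2\varepsilon/R^2)\le n$, and the budgets of the trials grow geometrically.

We now turn to the three-term model of [3],

$$(G)\qquad H^*=\min_{x\in\operatorname{dom}h}\{H(x)\equiv g(x)+f(x)+h(x)\}.$$

Here $h$ is as above, and $f$ is convex and $C^2$ with $\nabla^2f\preceq L_fI$ on $\operatorname{dom}h$. Some minimizer lies within distance $R$ of a given $x^{\rm in}\in\operatorname{dom}h$. Only $g$ is smoothed.

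**THEOREM 3.2.** *Let $g$ be $(\alpha,\beta,\gamma,K)$-trace smoothable over $\operatorname{dom}h$, with $\beta>0$. Given $\varepsilon>0$, put $\mu=\varepsilon/(2\beta)$, define $\Theta$ by* (1.1), *and let*

$$N=1+\big((1+\gamma^2\beta)\,\Theta\big)^{1/3}+\sqrt{(L_f+K)R^2/\varepsilon}.$$

*There is a deterministic method that finds $v$ with $H(v)-H^*\le\varepsilon$ using at most $CN\log^5(2N)$ evaluations of $\nabla(f+g_\mu)$. Apart from the parameters, it uses no other information about $f$ or $g$.*

*Proof.* Add to $h$ the indicator of the ball of radius $R$ about $x^{\rm in}$. This leaves $H^*$ unchanged and ensures that (C), with $F=f+g_\mu$, has a minimizer in that ball. Since $D_F\ge D_{g_\mu}$, the function $F$ is $(\rho,L_f+K)$-regular, with $\rho^2=\gamma^2L_\mu/\mu$ and $\operatorname{tr}Q\le\Lambda:=\alpha/\mu$. Our choice of $\mu$ gives

$$\rho^2R^2\le4\gamma^2\beta\,\Theta,\qquad\frac{\Lambda R^2}{\varepsilon/2}\le4\Theta .$$

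Apply Theorem 3.1 with accuracy $\varepsilon/2$, with $L=L_f+L_\mu+\varepsilon/R^2$, and with $n$ a sufficiently large absolute multiple of $N$. The spectral term is at most $n$, as in Corollary 3.1(a), and $LR^2/\varepsilon=O(N^3)$. This gives the stated count. Finally, Definition 2.2(i) yields

$$H(v)\le\Phi(v)\le\Phi^*+\varepsilon/2\le H^*+\beta\mu+\varepsilon/2=H^*+\varepsilon.\qquad\square$$

## 4. A quasi-Newton method for regular functions.

### 4.1. Preliminaries on positive definite matrices.

Equip the positive definite operators on $\mathbb E$ with the Riemannian length element $\|B^{-1/2}\dot BB^{-1/2}\|_{\rm Fr}$. We use the following facts from [4, Chapter 6]. If $Z=\log(B^{-1/2}B'B^{-1/2})$, then the distance from $B$ to $B'$ is $d(B,B')=\|Z\|_{\rm Fr}$, and the geodesic joining them is

$$B(\theta)=B^{1/2}e^{\theta Z}B^{1/2},\qquad 0\le\theta\le1.$$

This metric space is complete and has global nonpositive curvature. In every such space, any two geodesics $B(\cdot),P(\cdot)$ on $[0,1]$ satisfy [24, Corollary 2.5]

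$$\begin{aligned}d^2(B(\theta),P(\theta))\le{}&(1-\theta)\,d^2(B(0),P(0))+\theta\,d^2(B(1),P(1))\\&-\theta(1-\theta)\big[d(B(0),B(1))-d(P(0),P(1))\big]^2.\end{aligned}\tag{4.1}$$

For $\kappa\ge1$ let $\mathcal P=\{B:I\preceq B\preceq\kappa I\}$. When $\langle u,w\rangle>0$, we measure the violation of the secant equation $Bu=w$ by

$$\chi_{u,w}(B)=\log\frac{\|u\|_B^2+\|w\|_{B^{-1}}^2}{2\langle u,w\rangle}=\log\Big(1+\frac{\|w-Bu\|_{B^{-1}}^2}{2\langle u,w\rangle}\Big).$$

**LEMMA 4.1.**

(a) *$d(I+S^*S,\ I+S'^*S')\le2\|S-S'\|_{\rm Fr}$ for all linear maps $S,S':\mathbb E\to\mathbb V$.*

(b) *The function $\chi_{u,w}$ is convex along geodesics and $1$-Lipschitz for $d$. The set $\mathcal P$ is geodesically convex.*

(c) *If $w=Gu$, where $G$ is symmetric and $e^{-1/4}P\preceq G\preceq e^{1/4}P$, then $\chi_{u,w}(P)\le1/32$.*

(d) *If $\|w-Bu\|_{B^{-1}}>\frac12\|u\|_B$, then $\chi_{u,w}(B)>0.08$.*

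*Proof.* (a) Move $S$ along a segment to $S'$, and put $B=I+S^*S$. Both $SB^{-1/2}$ and $B^{-1/2}$ have norm at most $1$. The speed of the resulting curve is therefore at most $2\|\dot S\|_{\rm Fr}$.

(b) Along a geodesic, $\|u\|_{B(\theta)}^2$ and $\|w\|^2_{B(\theta)^{-1}}$ are nonnegative combinations of exponentials $e^{\theta\zeta}$ with $|\zeta|\le\|Z\|_{\rm Fr}$. The logarithm of such a combination is convex, and its derivative is at most $\|Z\|_{\rm Fr}$ in absolute value. Convexity of the two terms separately preserves the inequalities $B\preceq\kappa I$ and $B^{-1}\preceq I$.

(c) The operator $Y=P^{-1/2}GP^{-1/2}$ satisfies $I+Y^2\preceq2\cosh(1/4)\,Y$. Apply this to $P^{1/2}u$, and use $\log\cosh t\le t^2/2$.

(d) Put $b=\|u\|_B$ and $\eta=\|w-Bu\|_{B^{-1}}$. Then $\langle u,w\rangle\le b^2+b\eta<6\eta^2$. Hence $\chi_{u,w}(B)>\log(13/12)>0.08$. □

### 4.2. Learning a moving Hessian.

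Fix an integer $J\ge1$ and put $T=2^{J-1}$. A *path* is a sequence $\mathbf B=(B_1,\dots,B_T)\in\mathcal P^T$, extended by $B_t=I$ for $t\le0$. Its energy is

$$\mathcal E(\mathbf B)=\sum_{t=1}^T\sum_{j=0}^{J-1}2^{-j}\,d^2(B_t,B_{t-2^j}).$$

A *learner* holds a path, initially $(I,\dots,I)$, and a list of failures, initially empty. A *failure* is a triple $(t,u,w)$ such that $1\le t\le T$, $\langle u,w\rangle>0$, and the current path satisfies

$$\|w-B_tu\|_{B_t^{-1}}>\tfrac12\|u\|_{B_t}.$$

When it receives a failure, the learner adds it to the list. It then replaces its path by any path that minimizes

$$\Psi(\mathbf B)=\mathcal E(\mathbf B)+\sum_{(t,u,w)\text{ in the list}}\max\{0,\ \chi_{u,w}(B_t)-1/32\}\tag{4.2}$$

to within $10^{-4}/J$. This is a least-change principle in the tradition of [11], applied to an entire path. The convexity argument below follows the theory of harmonic maps into nonpositively curved spaces [16].

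**LEMMA 4.2.** *Suppose that a path $\mathbf P$ satisfies $\chi_{u,w}(P_t)\le1/32$ for every failure $(t,u,w)$ in the list. Then the list has at most $900J\,\mathcal E(\mathbf P)$ entries.*

*Proof.* We first prove a scalar inequality. If $y_i=0$ for $i\le0$, then

$$y_t^2\le J\sum_{i=1}^T\sum_{j=0}^{J-1}2^{-j}(y_i-y_{i-2^j})^2\qquad(1\le t\le T).\tag{4.3}$$

Let $m_j$ and $b_j$ be the averages of $y_i$ and of $y_i-y_{i-2^j}$, respectively, over $t-2^j<i\le t$. Then $m_0=y_t$ and $m_j-m_{j+1}=b_j/2$. Also $m_{J-1}=b_{J-1}$, because $t\le2^{J-1}$. Thus $|y_t|\le\sum_j|b_j|$, and two applications of the Cauchy–Schwarz inequality give (4.3).

Now fix the list, and let $\mathbf B^\circ$ minimize $\Psi$ on the compact set $\mathcal P^T$. Given another path $\mathbf B$, put $y_t=d(B_t^\circ,B_t)$, and join the two paths by coordinatewise geodesics $\mathbf B(\theta)$. By (4.1), Lemma 4.1(b), and (4.3),

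$$\Psi(\mathbf B^\circ)\le\Psi(\mathbf B(\theta))\le(1-\theta)\Psi(\mathbf B^\circ)+\theta\Psi(\mathbf B)-\theta(1-\theta)\,y_t^2/J .$$

Subtracting $\Psi(\mathbf B^\circ)$, dividing by $\theta$, and letting $\theta\downarrow0$, we obtain

$$\Psi(\mathbf B)\ge\min\Psi+d^2(B_t^\circ,B_t)/J\qquad\text{for every }t.\tag{4.4}$$

In particular, each matrix in the learner's current path is within distance $0.01$ of the corresponding $B_t^\circ$.

Suppose that a new failure $(t,u,w)$ arrives. By Lemma 4.1(b) and (d),

$$\chi_{u,w}(B_t^\circ)-1/32>0.07-1/32>1/30.$$

By (4.4) and the Lipschitz property, the updated function (4.2) has, at any path $\mathbf B$, a value of at least

$$\min\Psi+y_t^2/J+\max\{0,\ 1/30-y_t\}\ \ge\ \min\Psi+\frac1{900J}.$$

Thus each failure raises the minimum by at least $1/(900J)$. The minimum starts at zero, and its final value is at most $\Psi(\mathbf P)=\mathcal E(\mathbf P)$. □

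### 4.3. The method.

We need an accelerated scheme whose Hessians form a path of small energy. For this reason the scheme averages over the lags $1,2,4,\dots$ that occur in $\mathcal E$.

Let $J$ be the least positive integer with $2^{J-1}>65Jn$, and set

$$T=2^{J-1},\quad\kappa=1+\frac{LR^2}{\varepsilon},\quad\bar k=\lceil\log_2(2\kappa)\rceil,\quad\delta=\frac R{\sqrt n},\quad\tau=\frac R{8\bar kT}.$$

Then $J=O(\log(2n))$, $T\le130Jn$, and $\tau\le\delta/8$. Define weights $p_j=2^{-j}/\sum_{i=0}^{J-1}2^{-i}$ for $0\le j<J$. They sum to $1$ and satisfy $2^{-j-1}\le p_j\le2^{-j}$.

A *state* is a triple $(A,v,x)$ with $A>0$ and $v,x\in\operatorname{dom}h$. The first state is $(1/L,\hat x,\hat x)$, where

$$\hat x=\operatorname*{argmin}_x\Big\{\langle\nabla F(x^{\rm in}),x\rangle+h(x)+\frac L2\|x-x^{\rm in}\|^2\Big\}.$$

The method performs stages until its state has $A\ge R^2/\varepsilon$, and then returns $v$.

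**A stage.** Denote the incoming state by $(A_0,v_0,x_0)$, and use it for all indices $t\le0$. Put $\lambda=n^2/A_0$, so that $\lambda\ge n^2\varepsilon/R^2$. Create a new learner for each *level* $k=0,\dots,\bar k$. For $t=1,2,\dots$, perform the following step.

1. Form the averages
$$\bar A=\sum_jp_jA_{t-2^j},\qquad\bar v=\frac1{\bar A}\sum_jp_jA_{t-2^j}v_{t-2^j},\qquad\bar x=\sum_jp_jx_{t-2^j}.$$
Let $a>0$ solve $\lambda a^2=\bar A+a$. For $0<s\le1$ define
$$z(x)=\frac{\bar A\bar v+ax}{\bar A+a},\qquad\varphi_s(x)=s(\bar A+a)F(z(x))+\tfrac12\|x-\bar x\|^2 .$$
2. Set $k=\bar k$ and $x=\mathrm{Solve}(\bar k,2R)$. While $k>0$ and $\|x-\bar x\|\le\delta/4$, decrease $k$ by one and set $x=\mathrm{Solve}(k,\delta)$.
3. With the final $k$ and $x$, set
$$s_t=2^{-k},\qquad x_t=x,\qquad A_t=\bar A+s_ta,\qquad v_t=\frac{\bar A\bar v+s_tax}{A_t}.$$
If $A_t\ge2A_0$, end the stage with the state $(A_t,v_t,x_t)$.

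**The routine $\mathrm{Solve}(k,r)$.** Put $s=2^{-k}$. Let $\tilde h$ be the sum of $sah$ and the indicator of $\{x:\|x-\bar x\|\le r\}$. A *run* takes the current matrix $B=B_t$ of learner $k$, starts from $\xi_0=\bar x$, and computes for $i=0,1,\dots$

$$\xi_{i+1}=\operatorname*{argmin}_\xi\Big\{\langle\nabla\varphi_s(\xi_i),\xi\rangle+\tfrac12\|\xi-\xi_i\|_B^2+\tilde h(\xi)\Big\},\tag{4.5}$$

$$u_i=\xi_{i+1}-\xi_i,\qquad w_i=\nabla\varphi_s(\xi_{i+1})-\nabla\varphi_s(\xi_i),\qquad e_i=w_i-Bu_i .$$

If $\|e_i\|\le\tau$, the routine returns $\xi_{i+1}$. Otherwise, if $\|e_i\|_{B^{-1}}>\frac12\|u_i\|_B$, it sends the failure $(t,u_i,w_i)$ to learner $k$ and begins a new run. If neither event occurs, the run continues.

Lemma 4.5 will show that every stage ends by step $T$, so that $B_t$ is always defined. We record the identities

$$\nabla\varphi_s(x)=sa\nabla F(z(x))+x-\bar x,\qquad\nabla^2\varphi_s(x)=I+\frac s\lambda\nabla^2F(z(x)).\tag{4.6}$$

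Since $\bar A\ge A_0$, we also have

$$a\ge\frac{A_0}n,\qquad\frac a{\bar A+a}=\frac1{\lambda a}\le\frac1n.\tag{4.7}$$

*Remark* 4.1. Problem (4.5) is convex and problem (4.2) is geodesically convex. They involve only $h$ and stored vectors, and require no further gradients. In particular, their data contain no object indexed by the pieces of $g$. We do not estimate their arithmetic cost, and we make no claim of practical efficiency.

### 4.4. Progress of the method.

For $\zeta\in\operatorname{dom}h$ put

$$P_k(\zeta)=I+\frac{Q(\zeta)}{2^k\lambda}.$$

This matrix belongs to $\mathcal P$, because $Q(\zeta)\preceq LI$ and $L/\lambda\le\kappa-1$.

**LEMMA 4.3.** *Consider a step $t\le T$ of a stage.*

(a) *Each run uses $O(\log(\kappa R/\tau))$ gradients. A returned point $x$ has a vector $e\in\nabla\varphi_s(x)+\partial\tilde h(x)$ with $\|e\|\le\tau$.*

(b) *No failure occurs at level $\bar k$. A failure $(t,u,w)$ at a level $k<\bar k$ satisfies $\chi_{u,w}(P_k(z(x')))\le1/32$ for every $x'\in\operatorname{dom}h$ with $\|x'-\bar x\|\le\delta$.*

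(c) *Every call of* Solve *terminates.*

*Proof.* (a) The optimality condition for (4.5) is $e_i\in\nabla\varphi_s(\xi_{i+1})+\partial\tilde h(\xi_{i+1})$. Applying monotonicity of $\partial\tilde h$ to two consecutive conditions gives

$$\|u_{i+1}\|_B^2\le-\langle e_i,u_{i+1}\rangle,\qquad\text{hence}\qquad\|u_{i+1}\|_B\le\|e_i\|_{B^{-1}}.$$

If the run continues past iteration $i$, it follows that

$$\tau<\|e_i\|\le\sqrt\kappa\,2^{-i-1}\|u_0\|_B\le2^{-i}\kappa R.$$

This bounds the length of the run.

(b) By (4.6), $w_i=Gu_i$, where $G$ is the average of $I+\nabla^2F(\zeta)/(2^k\lambda)$ over the segment from $z(\xi_i)$ to $z(\xi_{i+1})$. In particular, $\langle u_i,w_i\rangle>0$ whenever $e_i\ne0$. At level $\bar k$ we have $\|G-I\|\le1/2$, so the initial matrix $B=I$ never fails.

Let $k<\bar k$. By (4.7), every point $\zeta$ of the segment is within $2\delta/n$ of $z'=z(x')$. Condition (3.1) gives

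$$2\rho\delta/n\le1/8,\qquad K/\lambda\le1/8 .$$

From (2.1) and (2.2) we obtain

$$\nabla^2F(\zeta)\preceq e^{1/8}(Q(z')+KI),\qquad Q(z')\preceq e^{1/8}(\nabla^2F(\zeta)+KI).$$

Since $G\succeq I$ and $P_k(z')\succeq I$, these imply $e^{-1/4}P_k(z')\preceq G\preceq e^{1/4}P_k(z')$. Now apply Lemma 4.1(c).

(c) At level $k<\bar k$, choose $x'=\bar x$ in (b) for each step up to the current one, and complete these matrices to a path by $I$. Lemma 4.2 shows that the number of failures is finite. □

For a state, define the nonnegative potential

$$U(A,v,x)=A(\Phi(v)-\Phi^*)+\tfrac12\|x-x^*\|^2 .$$

From now on we write $D=D_F$.

**LEMMA 4.4.** *Let $0<s\le1$ and $e\in\nabla\varphi_s(x)+sa\,\partial h(x)$. Put $z=z(x)$, $A^+=\bar A+sa$, and $v^+=(\bar A\bar v+sax)/A^+$. Then*

$$U(A^+,v^+,x)+\tfrac12\|x-\bar x\|^2+\bar A\big[sD(\bar v,z)+(1-s)D(\bar v,v^+)\big]\le U(\bar A,\bar v,\bar x)+\langle e,x-x^*\rangle .$$

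*Proof.* Write $e=sa(\nabla F(z)+h')+x-\bar x$ with $h'\in\partial h(x)$. The point $v^+$ is the weighted mean of $z$ and $\bar v$ with weights $s(\bar A+a)$ and $(1-s)\bar A$. Linearizing $F$ at $v^+$ gives

$$A^+F(v^+)\le s(\bar A+a)F(z)+(1-s)\bar A\big[F(\bar v)-D(\bar v,v^+)\big].$$

Linearizing at $z$, and using $\bar A(\bar v-z)+a(x^*-z)=a(x^*-x)$, gives

$$(\bar A+a)F(z)\le\bar A\big[F(\bar v)-D(\bar v,z)\big]+aF(x^*)+a\langle\nabla F(z),x-x^*\rangle .$$

By convexity of $h$,

$$A^+h(v^+)\le\bar Ah(\bar v)+sa\,h(x^*)+sa\langle h',x-x^*\rangle .$$

Substitute the second inequality into the first and add the third. The inner products sum to $\langle e+\bar x-x,x-x^*\rangle$. The result follows from

$$2\langle\bar x-x,x-x^*\rangle=\|\bar x-x^*\|^2-\|x-x^*\|^2-\|x-\bar x\|^2.\qquad\square$$

Write $\bar A_t,\bar v_t,\bar x_t$ for the averages formed in step $t$, and put $z_t=z(x_t)$ and $U_t=U(A_t,v_t,x_t)$. The movement of step $t$ is measured by

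$$\Gamma_t=\sum_jp_jD(v_{t-2^j},\bar v_t)+s_tD(\bar v_t,z_t)+(1-s_t)D(\bar v_t,v_t).\tag{4.8}$$

**LEMMA 4.5.** *Every state generated by the method has $U\le R^2$. There are at most $\bar k$ stages. Each stage has length $t'\le T$ and satisfies*

$$\sum_{t=1}^{t'}\Big(\tfrac12\|x_t-\bar x_t\|^2+A_0\Gamma_t\Big)\le2JR^2 .\tag{4.9}$$

*Proof.* Each completed stage at least doubles $A$, which starts at $1/L$. This bounds the number of stages. The usual proximal gradient inequality gives $U\le R^2/2$ for the first state.

We argue by induction on the steps, considering at most the first $T$ steps of each stage. We show that a step raises the largest potential seen so far by at most $4R\tau$. Since $4R\tau\bar kT=R^2/2$, all potentials remain at most $R^2$.

Linearization of $F$ at $\bar v_t$, together with convexity of $h$ and of the squared norm, gives

$$U(\bar A_t,\bar v_t,\bar x_t)+\sum_jp_jA_{t-2^j}D(v_{t-2^j},\bar v_t)\le\sum_jp_jU_{t-2^j}\le R^2 .\tag{4.10}$$

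We next check that every returned point is interior to its ball. Let $x(s)$ be the exact minimizer of $\varphi_s+sah$, with no ball constraint. If $x(s)$ lies in the ball used by Solve, then $1$-strong convexity and Lemma 4.3(a) put the returned point within $\tau$ of $x(s)$. By Lemma 4.4 with $e=0$, we have $\|x(s)-\bar x_t\|\le\sqrt2R$. This proves the claim at level $\bar k$.

For the other levels, put $b=\bar x_t-x(s)$ and $b'=\bar x_t-x(2s)$. The vectors $b/s$ and $b'/(2s)$ are subgradients of the same convex function, $(\bar A_t+a)F(z(\cdot))+ah$, at $x(s)$ and $x(2s)$. Monotonicity gives

$$2\|b\|^2+\|b'\|^2\le3\|b\|\|b'\|,\qquad\text{hence}\qquad\|b'\|\le2\|b\|.$$

The method lowers the level only when $\|b\|\le\delta/4+\tau\le3\delta/8$. The next exact solution is then within $3\delta/4$ of $\bar x_t$, and the next returned point is within $7\delta/8$. This proves the claim.

Consequently $\partial\tilde h(x_t)=s_ta\,\partial h(x_t)$, and Lemma 4.4 applies with $\|e\|\le\tau$. Also $\|x_t-x^*\|\le2R+\sqrt2R<4R$. Together with (4.10), this gives

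$$U_t+\tfrac12\|x_t-\bar x_t\|^2+A_0\Gamma_t\le\sum_jp_jU_{t-2^j}+4R\tau,\tag{4.11}$$

which completes the induction step.

For any sequence $y_t$ that is constant for $t\le0$,

$$\sum_{t=1}^{t'}\Big(\sum_jp_jy_{t-2^j}-y_t\Big)=\sum_jp_j\sum_{t=t'-2^j+1}^{t'}(y_0-y_t).\tag{4.12}$$

Apply this with $y_t=U_t\ge0$, and use $\sum_jp_j2^j\le J$. Summing (4.11) gives (4.9) for every initial segment of the stage of length $t'\le T$.

It remains to show that the stage ends. Suppose that $A_t<2A_0$ for all $t\le T$. A step with $s_t<1$ has $\|x_t-\bar x_t\|>\delta/4$. By (4.9), there are at most $64Jn$ such steps. A step with $s_t=1$ has $A_t-\bar A_t\ge A_0/n$. Applying (4.12) to $y_t=-A_t$ gives $\sum_{t\le T}(A_t-\bar A_t)\le JA_0$, so there are at most $Jn$ such steps. Hence $T\le65Jn$, contrary to the choice of $J$. □

### 4.5. Proof of Theorem 3.1.

The final state has $A\ge R^2/\varepsilon$ and $U\le R^2$. Its point $v$ is therefore $\varepsilon$-optimal. It remains to count failures.

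Fix a stage of length $t'$ and a level $k<\bar k$. Define a comparison path by

$$\hat P_t=\begin{cases}P_k(z_t),&1\le t\le t'\text{ and }s_t\ge2^{-k},\\P_k(\bar v_t),&1\le t\le t'\text{ and }s_t<2^{-k},\\I,&\text{otherwise.}\end{cases}$$

Level $k$ is visited in step $t$ exactly when $s_t\ge2^{-k}$, and then $\|x_t-\bar x_t\|\le\delta$. By Lemma 4.3(b), this path satisfies the hypothesis of Lemma 4.2. We estimate its energy.

Put $\omega=4\rho^2/\lambda$. Lemma 4.1(a) and (2.3) give

$$d^2(P_k(\zeta),P_k(\zeta'))\le2^{-k}\omega\,D(\zeta,\zeta').\tag{4.13}$$

Either $s_t\le1/2$, or $s_t=1$ and $v_t=z_t$. In both cases $D(\bar v_t,v_t)\le2\Gamma_t$. Hence (4.8), (4.13), and the triangle inequality imply, for $1\le t\le t'$,

$$d^2(\hat P_t,P_k(\bar v_t))\le\omega\Gamma_t,\qquad d^2(\hat P_t,P_k(v_t))\le6\omega\Gamma_t,\tag{4.14}$$

$$\sum_j2^{-j}d^2\big(P_k(\bar v_t),P_k(v_{t-2^j})\big)\le2\omega\Gamma_t.\tag{4.15}$$

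The first inequality in (4.14) uses $2^{-k}\le s_t$ when $\hat P_t=P_k(z_t)$. This is the reason for keeping a separate learner at each level.

Consider first the terms of $\mathcal E(\hat{\mathbf P})$ with both indices in $\{1,\dots,t'\}$. Connect $\hat P_t$ to $\hat P_{t-2^j}$ through $P_k(\bar v_t)$ and $P_k(v_{t-2^j})$. Since $\sum_j2^{-j}\le2$, these terms contribute at most

$$3(2+2+12)\,\omega\sum_t\Gamma_t=48\,\omega\sum_t\Gamma_t .$$

Next consider the terms with exactly one index in $\{1,\dots,t'\}$. For each $j$ there are at most $2^{j+1}$ of them, so their total weight is at most $2J$. The weight attached to any one index is at most $4$. Since $-\nabla F(x^*)\in\partial h(x^*)$,

$$D(v_t,x^*)\le\Phi(v_t)-\Phi^*\le R^2/A_0 .$$

Moreover, $d^2(P_k(x^*),I)=\mathcal N(2^k\lambda)\le\mathcal N(\lambda)$. Connecting $\hat P_t$ to $I$ through $P_k(v_t)$ and $P_k(x^*)$, we bound these terms by

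$$72\,\omega\sum_t\Gamma_t+6J\big(\omega R^2/A_0+\mathcal N(\lambda)\big).$$

All remaining terms vanish. By (4.9), $\sum_t\Gamma_t\le2JR^2/A_0$. By (3.1), $\omega R^2/A_0=4\rho^2R^2/n^2\le4n/343$. Therefore

$$\mathcal E(\hat{\mathbf P})\le246J\,\omega R^2/A_0+6J\mathcal N(\lambda)\le6J\big(n+\mathcal N(n^2\varepsilon/R^2)\big).$$

By Lemma 4.2, each learner receives at most $5400J^2(n+\mathcal N(n^2\varepsilon/R^2))$ failures.

Every run ends with a return or a failure, and a stage has at most $(\bar k+1)T$ returns. There are at most $\bar k$ stages. By Lemma 4.3(a), the total number of gradients is

$$O\Big(\bar k^2J^2\log(\kappa R/\tau)\,\big(n+\mathcal N(n^2\varepsilon/R^2)\big)\Big).$$

Each of $\bar k$, $J$, and $\log(\kappa R/\tau)$ is $O(\log(2+n+LR^2/\varepsilon))$. This proves (3.2). □

### 4.6. Examples.

In these examples $f\equiv0$ and $\varepsilon\le MR$. The function $h$ and the radius $R$ are as in section 3.

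*Example* 4.1 (maxima over combinatorial sets). Let

$$g(x)=\max_{y\in\mathcal Y}\{\langle a_y,x\rangle+b_y\},\qquad\|a_y\|\le M,\quad2\le|\mathcal Y|<\infty .$$

By Proposition 2.1, $g$ has parameters $(M^2,\log|\mathcal Y|,3,0)$. So does an average of such functions, such as a structured hinge loss. The gradient of $g_\mu$ is the mean of $a_y$ under a Gibbs distribution. Theorem 3.2 requires

$$\tilde O\big((MR\log|\mathcal Y|/\varepsilon)^{2/3}\big)$$

such means, compared with $O(MR\sqrt{\log|\mathcal Y|}/\varepsilon)$ in [3]. For additive features on paths in an acyclic graph, or on spanning trees, the mean can be computed without listing $\mathcal Y$.

Up to logarithms, the new bound is the smaller one when $MR/\varepsilon\ge\sqrt{\log|\mathcal Y|}$. This is exactly the range in which the bound of [3] improves on the subgradient bound $(MR/\varepsilon)^2$.

*Example* 4.2 (dynamic programs). Let $g$ be computed by a finite acyclic graph. Its inputs are convex $C^2$ functions with Hessians at most $KI$ on $\mathbb E$ and gradients bounded by $M$ on $\operatorname{dom}h$. Each other node takes a convex combination, adds a constant, or takes a maximum of at most $m$ arguments. If no path contains more than $N_0$ maximum nodes, induction gives the parameters

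$$(N_0M^2,\ N_0\log m,\ 3N_0,\ K).$$

These do not depend on the number of nodes. The approximation is the usual soft dynamic program [20], whose gradient costs one forward and one backward sweep. For fixed parameters, $\tilde O(\varepsilon^{-2/3})$ sweeps suffice.

*Example* 4.3 ($l_1$–$l_1$ fitting). Let $g(x)=\sum_i|\langle a_i,x\rangle-b_i|$, with $a_i\ne0$, and let $h(x)=\|x\|_1$, as in [3, section 5]. Put $M=\sum_i\|a_i\|$. Then $g$ is a convex combination, with weights $\|a_i\|/M$, of maxima of two $M$-Lipschitz affine functions. Its parameters are $(M^2,\log2,3,0)$. Thus $\tilde O((MR/\varepsilon)^{2/3})$ gradients suffice, and $h$ is not smoothed.

*Example* 4.4 (logistic regression and log-partition functions). Let $F$ be a finite average of functions

$$\log\sum_ye^{\langle a_y,x\rangle+b_y},\qquad\|a_y\|\le M,$$

plus a linear function. This includes logistic regression and likelihood maximization in finite exponential families. Taking $\mu=1$ in section 2 shows that $F$ is $(3M,0)$-regular, with $Q=\nabla^2F$ and $\operatorname{tr}\nabla^2F\le M^2$. Corollary 3.1 gives the count

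$$\tilde O\Big(1+(MR)^{2/3}+\big(R^2\operatorname{tr}\nabla^2F(x^*)/\varepsilon\big)^{1/3}\Big).$$

If the eigenvalues of $\nabla^2F(x^*)$ are at most $\Lambda i^{-r}$, with $r>1/2$, the last term may be replaced by $(\Lambda R^2/\varepsilon)^{1/(2+r)}$.

## 5. Can the exponents or the assumptions be improved?

We first show that the exponent in Theorem 3.2 is optimal. We use the following case of [17, Theorem 5.1].

There is a constant $C_0$ with the following property. Let $q>C_0$, $\nu>C_0q$, and $m>C_0q^2\log q$. For every deterministic algorithm making $q$ queries $(x,y)\mapsto(Wx,W^*y)$, there is a matrix $W\in\mathbb R^{m\times\nu}$ with rows of norm at most one such that

$$\max_{\|x\|\le1}\min_i(Wx)_i\ge\frac1{C_0q\big(\sqrt{q\log(m\nu)}+\log(m\nu)\big)},$$

whereas the output $v$ satisfies $\min_i(Wv)_i\le0$.

**PROPOSITION 5.1.** *Let $k$ be sufficiently large. Consider a deterministic method that makes $k$ evaluations of $(g_\mu,\nabla g_\mu)$, at points and parameters $\mu$ of its choice. There is a $(1,3\log k,3,0)$-trace smoothable function $g$ for which its error over the unit ball is at least $c\,k^{-3/2}(\log k)^{-1/2}$.*

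*Proof.* Take $q=2k$, $\nu=k^2$, $m=k^3$, and $g(x)=\max_i(-Wx)_i$, smoothed as in Proposition 2.1. Each evaluation can be simulated by two queries to $W$. The quoted theorem gives the result. □

The exponent $1/3$ in Corollary 3.1(a) is already optimal for quadratics. The classical $LR^2/k^2$ lower bound [22] uses Hessians of rank $O(k)$, whose trace is $O(kL)$. The same lower bound shows that the exponent $1/2$ in the term involving $K$ is necessary.

One might hope that a trace bound alone implies a $1/k^3$ rate, as it does for quadratics. It does not, so some control of the variation of the Hessian is needed.

**PROPOSITION 5.2.** *Let $k\ge1$ and $\Lambda>0$. For every deterministic method making $k$ value and gradient queries in $\mathbb R^{2k+2}$, there is a convex $C^\infty$ function $F$ with $\operatorname{tr}\nabla^2F\le\Lambda$ everywhere for which the error over the unit ball is at least $c\Lambda/(k^2\log^2(k+1))$.*

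*Proof.* See Appendix B. □

Smoothability alone is also insufficient. The function $\|Wx-b\|$ has the dimension-free smoothings of [3], whose gradients cost two matrix products, and its minimization needs $\Omega(1/\varepsilon)$ such products in the worst case [22]. Our results do not cover non-Euclidean norms, and we make no claim for the smoothing of the largest eigenvalue.

## Appendix A. Proof of Proposition 2.1.

Fix $\mu$, and write $F_i=g_{i,\mu}$ and $F=g_\mu$. Put

$$L=K+\alpha/\mu,\qquad L_+=L+M^2/\mu,\qquad\rho=\gamma\sqrt{L/\mu}.$$

Property (i) follows from $\max_iF_i\le F\le\max_iF_i+\mu\log m$. Define the probability vector $\pi_i(x)=e^{(F_i(x)-F(x))/\mu}$ and the unit vector $q=(\sqrt{\pi_i})_i$. Differentiation gives

$$\nabla F=\sum_i\pi_i\nabla F_i,\qquad\nabla^2F=\sum_i\pi_i\nabla^2F_i+\frac1\mu\sum_i\pi_i(\nabla F_i-\nabla F)(\nabla F_i-\nabla F)^* .$$

In particular, $\|\nabla F\|\le M$ on $X$.

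Let $S^{(1)}$ stack the maps $q_iS_i$. Let $Y$ have rows $\nabla F_i^*$, and set

$$S^{(2)}=\mu^{-1/2}(I-qq^*)\operatorname{diag}(q)\,Y .$$

The $i$th row of $S^{(2)}$ is $\mu^{-1/2}q_i(\nabla F_i-\nabla F)^*$. Let $S$ stack $S^{(1)}$ and $S^{(2)}$. The formula for $\nabla^2F$ gives (2.1), and $\operatorname{tr}Q\le(\alpha+M^2)/\mu$.

*Conditions* (ii) *and* (2.3). Fix $x,x'\in X$, and use primes for quantities evaluated at $x'$. Substituting the definition of $\pi$ gives

$$D_F(x',x)=a^2+b^2,\qquad a^2=\sum_i\pi_iD_{F_i}(x',x),\qquad b^2=\mu\sum_i\pi_i\log\frac{\pi_i}{\pi_i'},$$

with $a,b\ge0$. The Hellinger and Pinsker inequalities give

$$\|q-q'\|\le b/\sqrt\mu,\qquad\|\pi-\pi'\|_1\le b\sqrt{2/\mu}.$$

Property (ii) of the $F_i$ gives $\sum_i\pi_i\|\nabla F_i-\nabla F_i'\|^2\le2La^2$. Hence

$$\|\nabla F-\nabla F'\|\le\sqrt{2L}\,a+M\sqrt{2/\mu}\,b\le\sqrt{2L_+D_F(x',x)},$$

which is (ii).

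Next, $q_iS_i-q_i'S_i'=q_i(S_i-S_i')+(q_i-q_i')S_i'$ and $\|S_i'\|_{\rm Fr}^2\le L$. Therefore

$$\|S^{(1)}(x)-S^{(1)}(x')\|_{\rm Fr}\le\rho a+\sqrt{L/\mu}\,b.$$

For $S^{(2)}$, change the factors $Y$, $\operatorname{diag}(q)$, and $I-qq^*$ in that order. Since $\|qq^*-q'q'^*\|\le\|q-q'\|$,

$$\sqrt\mu\,\|S^{(2)}(x)-S^{(2)}(x')\|_{\rm Fr}\le\sqrt{2L}\,a+2Mb/\sqrt\mu .$$

The Cauchy–Schwarz inequality now yields

$$\|S(x)-S(x')\|_{\rm Fr}^2\le\Big(\rho^2+\frac{3L}\mu+\frac{4M^2}{\mu^2}\Big)D_F(x',x)\le(\gamma+3)^2\frac{L_+}\mu\,D_F(x',x).$$

*Condition* (2.2). Put $r=\|x-x'\|$, fix $u\in\mathbb E$, and let $\psi_i=\langle u,(Q_i+KI)u\rangle$. Then $\langle u,(Q+KI)u\rangle=V_1+V_2$, where

$$V_1=\sum_i\pi_i\psi_i,\qquad V_2=\frac1\mu\min_{t\in\mathbb R}\sum_i\pi_i\big(\langle\nabla F_i,u\rangle-t\big)^2 .$$

We have $\pi_i\le e^{2Mr/\mu}\pi_i'$. Everywhere on the segment $[x',x]$, we also have $\psi_i\le e^{\rho r}\psi_i'$ and $\nabla^2F_i\preceq Q_i+KI\preceq LI$. Integrating along this segment and using the Cauchy–Schwarz inequality for $\nabla^2F_i$ gives

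$$|\langle\nabla F_i-\nabla F_i',u\rangle|\le r\sqrt{L\,e^{\rho r}\psi_i'}.$$

With $\theta=r\sqrt{L/\mu}$, it follows that

$$V_1+V_2\le e^{(\rho+2M/\mu)r}\Big[V_1'+\big(\sqrt{V_2'}+\theta\sqrt{V_1'}\big)^2\Big].$$

The squared norm of $\begin{pmatrix}1&0\\\theta&1\end{pmatrix}$ is $e^{2\operatorname{arsinh}(\theta/2)}\le e^\theta$. The bracket is therefore at most $e^\theta(V_1'+V_2')$. Thus (2.2) holds with the constant

$$\rho+2M/\mu+\sqrt{L/\mu}\le(\gamma+3)\sqrt{L_+/\mu}.\qquad\square$$

## Appendix B. Proof of Proposition 5.2.

We use a locally smoothed maximum and a resisting oracle, as in [12], with a kernel chosen to keep the trace small. Put $N=k+1$ and $\eta=N^{-3/2}/2$. Let $\xi_1,\dots,\xi_N$ be independent, with density $p(t)$ proportional to $\exp(-1/(1-t^2))$ on $(-1,1)$. For orthonormal vectors $u_1,\dots,u_N$, define

$$F(x)=\mathbf E\max_{i\le N}\{\langle u_i,x\rangle-i\eta+\eta\xi_i/3\}.$$

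This function is convex and $C^\infty$. Its derivative in the direction $u_i$ is the probability that index $i$ attains the maximum. Differentiating that probability through the density, and summing over $i$, gives

$$\operatorname{tr}\nabla^2F\le\frac3\eta\,\mathbf E\max_i\frac{|p'(\xi_i)|}{p(\xi_i)}\le\frac6\eta\,\mathbf E\max_iZ_i^2,\qquad Z_i=\frac1{1-\xi_i^2}.$$

Since $\mathbf P(Z_i>t)\le Ce^{-t}$, a union bound yields $\operatorname{tr}\nabla^2F\le CN^{3/2}\log^2N$.

Let $x_1,\dots,x_k$ be the queries and $x_N$ the output. After $x_i$ is chosen, select $u_i$ orthogonal to $x_1,\dots,x_i$ and to $u_1,\dots,u_{i-1}$. This is possible in dimension $2N$. Near $x_i$, every term with index $j>i$ is smaller than term $i$ for every realization of $\xi$. The answer at $x_i$ therefore depends only on $u_1,\dots,u_i$, so the construction is consistent.

Finally,

$$F(x_N)\ge-N\eta=-\frac1{2\sqrt N},\qquad F\Big(-\frac1{\sqrt N}\sum_iu_i\Big)\le-\frac1{\sqrt N}.$$

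The error is at least $1/(2\sqrt N)$. Multiplying $F$ by $\Lambda/(CN^{3/2}\log^2N)$ completes the proof. □
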